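# A Nearly Tight Tradeoff Between Regret and Item Switches Just Outside the Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Zhang and Zhou (2020) showed that the multinomial logit (MNL) bandit with $N$ items admits near-optimal regret with $\tilde O(N)$ item switches, whatever the capacity $K$. We prove that this guarantee cannot be extended to the general attraction model, even for instances that converge to MNL as the horizon $T$ grows. Nor can it be extended to the MNL model itself when only the revenue is observed. In both settings, for $2\le K\le N/4$ and $T\ge \mathrm{poly}(N)$, the minimax regret with a budget of $B\gtrsim N\log\log T$ item switches is
$$\tilde\Theta\Big(\sqrt{NKT}\cdot\max\big\{1,\sqrt{NK/B}\big\}\Big).$$
Near-optimal regret therefore takes $\tilde\Theta(NK)$ item switches, although $O(N\log\log T)$ assortment switches suffice.

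## 1 Introduction

In dynamic assortment selection, a seller has $N$ items with known rewards $r_i\in[0,1]$. At each of $T$ time steps the seller offers a set $S_t\subseteq[N]$ of at most $K$ items, and a customer buys one of them or leaves. Write $x(S)=\sum_{i\in S}x_i$. In the *general attraction model* (GAM) of Gallego, Ratliff and Shebalov (2015), the choice probabilities are
$$p_i(S)=\frac{v_i}{1+v(S)-w(S)}\quad(i\in S),\qquad p_0(S)=\frac{1-w(S)}{1+v(S)-w(S)}. \tag{1}$$
The parameters are unknown and satisfy $0\le w_i\le v_i\le1$ and $w([N])<1$. The *shadow attraction* $w_i$ is the weight that item $i$ adds to the no-purchase option while it is off the shelf, for instance because a competitor sells it. We have scaled the no-purchase weight of the empty shelf to $1$. Setting $w=0$ gives the MNL model, and $w=v$ gives independent demands.

The expected revenue of $S$ is $R(S)=\sum_{i\in S}r_ip_i(S)$, and the regret is
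$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{|S|\le K}R(S)-R(S_t)\Big).$$

Rearranging a display takes work. Dong et al. (2020) measured this work by the *assortment switching cost* and the *item switching cost*,
$$\Psi^{\rm asst}_T=\sum_{t<T}\mathbb I[S_t\ne S_{t+1}],\qquad \Psi^{\rm item}_T=\sum_{t<T}|S_t\oplus S_{t+1}|,$$
where $\oplus$ is the symmetric difference. Trivially,
$$\Psi^{\rm asst}_T\le\Psi^{\rm item}_T\le 2K\,\Psi^{\rm asst}_T. \tag{2}$$
For the MNL bandit they obtained regret $\tilde O(\sqrt{NT})$ with $O(N\log\log T)$ assortment switches, and, by another algorithm, with $O(N\log T)$ item switches. So in that problem the factor $K$ in (2) need not be paid. They proposed studying the two costs in other problems whose actions are sets.

Their analysis assumes that customers follow MNL exactly and that the seller sees which item is bought. We drop each assumption in turn.

* **Setting G.** Customers follow (1), and the seller sees every choice.
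* **Setting R.** Customers follow MNL, and the seller sees only the revenue of each step.

The horizon is known and $K\ge2$ throughout. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. A tilde also hides factors polylogarithmic in $NT$.

**Our results.** All results hold in both settings. The main one is a lower bound (Theorem 4). For $K\le N/4$, $T\ge N^5$ and $B\ge N$, every policy with at most $B$ expected item switches has worst-case expected regret
$$\Omega\Bigg(\sqrt{NKT}+NK\sqrt{\frac{T}{B\ln(N/K)}}\Bigg).$$
In Setting G, the choice distributions of the hard instances are within total variation distance $\sqrt{N^3\ln N/T}$ of one fixed MNL model.

We match this bound up to logarithmic factors (Theorem 7). For $T\ge N^{16}$ and $B\ge CN\log\log T$, with $C$ a universal constant, there is a policy with at most $B$ item switches, $O(N\log\log T)$ assortment switches, and expected regret
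$$O\Big(\sqrt{NKT\ln T}+NK\sqrt{T\ln T/B}\Big).$$

Two consequences follow.

1. The right-hand inequality of (2) is tight for the optimal switching costs, up to logarithmic factors. When $K=\lfloor N/4\rfloor$ and $T$ is a large polynomial in $N$, near-optimal regret needs $N^2/\mathrm{polylog}\,N$ item switches but only $O(N\log\log N)$ assortment switches.
2. With the $\tilde O(N)$ item switches that suffice for the MNL bandit, the best regret is $\tilde\Theta(K\sqrt{NT})$. This is a factor $\tilde\Theta(\sqrt K)$ above the unconstrained optimum.

**Technical contributions.** The known switching lower bounds for stochastic bandits find an action that is not played during some interval. That argument cannot reach $NK$, because $O(N)$ item switches are enough to offer every item. We instead bound the spectrum of the design. A sequence of sets with little movement stays close to a low-dimensional subspace, so the effects of different items remain confounded.

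To exploit this against adaptive policies, we hide a planted assortment under a dense Gaussian perturbation. An exact identity expresses the information about the planted items as the effective dimension of the realized design. A Bernoulli factory then transfers the bound to customer choices at a constant-factor loss.

The algorithm runs Hadamard designs on blocks of items, and the block size selects the point on the tradeoff. The difficulty is that the denominator in (1) is unknown and can vary by a factor of order $K$ among good assortments. We handle this by giving each item its own tolerance, computed from a single affine function of the assortment.

**Related work.** The minimax regret of the MNL bandit is $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ (Agrawal et al., 2019; Chen and Wang, 2018). We borrow Chen and Wang's comparison of a planted $K$-set with its $(K-1)$-subsets. The switching lower bounds of Dong et al. (2020) and Simchi-Levi and Xu (2019) use single-item actions, so they do not separate the two costs. Schedules with $O(\log\log T)$ phases go back to Cesa-Bianchi et al. (2013).

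Rejwan and Mansour (2020) used Hadamard designs for top-$K$ bandits with summed feedback, without considering switches. Our estimator adapts theirs. Level changes in fixed factorial designs were studied by Cheng et al. (1998). Our invariant, that the error of an action may grow with its gap, is in the style of Agarwal et al. (2014).

For adversarial losses, Dekel et al. (2014) used a Gaussian process to mask the best arm. Altschuler and Talwar (2018) derived a smooth tradeoff with the switching budget, and Dong and Tan (2024) treated item switches in combinatorial bandits. Those lower bounds rely on losses that drift over time, whereas our instances are stationary. We know of no earlier bounds of this kind for Settings G and R.

## 2 Warm-up: A Gaussian game with bounded movement

We begin with a game that has linear Gaussian feedback. A uniformly random $K$-set $A\subseteq[N]$ is drawn, and then a vector
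$$z\sim\mathcal N(\mu^A,\sigma^2I),\qquad \mu^A=\mu_0\mathbf 1+\Delta\mathbf 1_A .$$
A randomized learner adaptively queries sets $Q_1,\dots,Q_n$ of size at most $K$. Query $Q_j$ returns $z(Q_j)$ plus independent $\mathcal N(0,1)$ noise. With $Q_0=\emptyset$, the *movement* $\sum_j|Q_j\oplus Q_{j-1}|$ must never exceed $L$. A learner that stops early repeats its last query. At the end, the learner outputs $f\in[0,1]^N$ with $f([N])\le K$.

**Theorem 1.** *If $K\le N/4$ and $\min\{\Delta^2nK/2,\ \Delta^2\sqrt{nL}/\sigma\}\le N/96$, then $\mathbb E f(A)\le 5K/12$.*

To prove the theorem, define
$$G=\sum_{j=1}^n\mathbf 1_{Q_j}\mathbf 1_{Q_j}^\top,\qquad M=I-(I+\sigma^2G)^{-1}.$$
The trace of $M$ is the effective dimension familiar from ridge regression. The first lemma bounds it by the movement.

**Lemma 2.** *Every admissible query sequence satisfies $\operatorname{tr}M\le\min\{\sigma^2nK,\ 2\sigma\sqrt{nL}\}$.*

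*Proof.* We have $0\preceq M\preceq I$ and $M\preceq\sigma^2G$. The first bound follows from $\operatorname{tr}G\le nK$.

For the second, fix $\rho>0$. Mark $Q_0$, and then mark each query whose symmetric difference with the last marked query has more than $\rho$ elements. At most $L/\rho$ queries after $Q_0$ are marked. Let $P$ be the orthogonal projection onto the span of their indicator vectors. Every query differs from a marked one in at most $\rho$ elements, so $\|(I-P)\mathbf 1_{Q_j}\|^2\le\rho$. Hence
$$\operatorname{tr}M=\operatorname{tr}(PMP)+\operatorname{tr}\big((I-P)M(I-P)\big)\le L/\rho+\sigma^2n\rho .$$
Take $\rho=\sqrt{L/n}/\sigma$. ∎

The *transcript* $H$ consists of the learner's random seed and all answers. Let $\mathbb P_\mu$ be its law when $z\sim\mathcal N(\mu,\sigma^2I)$.

**Lemma 3.** *For every $\mu$ and $i$,*
$$\mathrm{KL}\big(\mathbb P_\mu\,\|\,\mathbb P_{\mu+\Delta e_i}\big)=\frac{\Delta^2}{2\sigma^2}\,\mathbb E_\mu M_{ii}.$$

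*Proof.* The queries are functions of $H$. With answers $y_j$, the likelihood of $z$ is proportional to $\exp(-\sum_j(y_j-z(Q_j))^2/2)$. So under the prior with mean $\mu$, the posterior is Gaussian with covariance $\sigma^2(I-M)$ and some mean $\bar z$.

Given $z$, the law of $H$ does not depend on the prior. The likelihood ratio of $H$ is therefore the posterior mean of the ratio of the two priors:
$$\frac{d\mathbb P_{\mu+\Delta e_i}}{d\mathbb P_\mu}(H)=\mathbb E_\mu\Big[\exp\Big(\frac{\Delta(z_i-\mu_i)}{\sigma^2}-\frac{\Delta^2}{2\sigma^2}\Big)\Bigm|H\Big]=\exp\Big(\frac{\Delta(\bar z_i-\mu_i)}{\sigma^2}-\frac{\Delta^2M_{ii}}{2\sigma^2}\Big).$$
Take the expectation of the negative logarithm, and use $\mathbb E_\mu\bar z_i=\mu_i$. ∎

*Proof of Theorem 1.* Generate $A$ as $A'\cup\{i\}$, where $A'$ is a uniform $(K-1)$-set and $i$ is uniform outside $A'$. Then $\mathbb Ef(A)/K=\mathbb Ef_i$.

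Fix $A'$, put $\mu=\mu_0\mathbf 1+\Delta\mathbf 1_{A'}$, and let $\mathrm{KL}_i$ be the divergence in Lemma 3. Lemmas 2 and 3 give $\sum_i\mathrm{KL}_i\le N/96$. By Pinsker's inequality,
$$\mathbb E_{\mu+\Delta e_i}f_i\le\mathbb E_\mu f_i+\sqrt{\mathrm{KL}_i/2}.$$
There are at least $3N/4$ choices of $i$. By Jensen's inequality, the average of the right-hand side is at most
$$\frac{K}{3N/4}+\sqrt{\frac{N/96}{2\cdot 3N/4}}\le\frac13+\frac1{12}.\qquad∎$$

## 3 The lower bound under an item switching budget

**Theorem 4.** *There is a universal $c_0>0$ such that the following holds in each of Settings G and R. Let $2\le K\le N/4$, $T\ge N^5$ and $B\ge N$. If a policy has $\mathbb E\Psi_T^{\rm item}\le B$ on every instance, then on some instance*
$$\mathbb E\,\mathrm{Reg}_T\ \ge\ c_0\max\Bigg\{\sqrt{NKT},\ NK\sqrt{\frac T{B\ln(N/K)}}\Bigg\}.$$
*In Setting G, it suffices to consider instances with $r_i=1$, $v_i=1/K$ and $w([N])\le\sqrt{N^3\ln N/T}$.*

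In particular, worst-case regret $\Gamma\sqrt{NKT}$ requires $c_0^2NK/(\Gamma^2\ln(N/K))$ expected item switches whenever this quantity exceeds $N$.

**The instances.** For a small universal constant $c_1\le1/6$, set
$$h=64\sqrt{\ln(N/K)},\qquad\Delta=c_1\max\Big\{\sqrt{\frac N{KT}},\ \frac N{h\sqrt{TB}}\Big\},\qquad\sigma=\frac\Delta h,\qquad\mu_0=\Delta\sqrt{\ln N}.$$
Since $B\ge N$ and $T\ge N^5$, we have $\Delta\le c_1\sqrt{N/T}\le1/N^2$.

Draw $(A,z)$ as in Section 2, and let $\xi=z-\mu^A$. Call $(A,z)$ *good* if $|\xi_i|\le\mu_0$ for all $i$ and $|\xi(S)|\le K\Delta/16$ for all $|S|\le K$. There are at most $(eN/K)^K\le(N/K)^{2K}$ such sets. By Gaussian tail bounds, the pair fails to be good with probability at most
$$2N^{1-h^2/2}+2(N/K)^{2K}e^{-Kh^2/512}<1/36 .$$
A good pair satisfies
$$0\le z_i\le3\Delta\sqrt{\ln N}\le\tfrac12\sqrt{N\ln N/T}\le\frac1{2N}. \tag{3}$$
It defines an instance $\mathcal I_z$ with all rewards equal to $1$:

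* in Setting G, take $v_i=1/K$ and $w_i=z_i$;
* in Setting R, take $v_i=1/K+z_i$.

By (3), these instances are valid and have the size of $w([N])$ stated in the theorem.

**Lemma 5.** *For a good pair, offering $S$ in $\mathcal I_z$ incurs regret at least $\frac\Delta7\big(\frac78K-|S\cap A|\big)$.*

**Lemma 6.** *There is a randomized procedure, not depending on $z$, that takes a set $S$ and makes Gaussian queries only to $S$. If $z$ satisfies (3), its output has exactly the law of the feedback from offering $S$ in $\mathcal I_z$. Its expected number of queries is then $O(1)$, except in Setting R with $|S|<K/4$. In that case the expected number is $O(K)$, and offering $S$ incurs regret at least $1/5$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.* Suppose that, for every good pair, the policy has expected regret at most $TK\Delta/20$ on $\mathcal I_z$. We derive a contradiction, which proves the theorem.

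Run the policy inside the Gaussian game, generating its feedback by Lemma 6, and let $f_i=\frac1T\sum_t\mathbb I[i\in S_t]$. For a good pair, the expected regret is at most $T/K$. Lemma 6 then bounds the expected number of queries by $C_1T$, where $C_1$ is universal. By the triangle inequality, the movement of the queries is at most $K+\Psi_T^{\rm item}$.

Put $n=\lceil36C_1T\rceil$ and $L=37B$. Abort the run just before it would exceed $n$ queries or movement $L$. Output $f'=0$ after an abort, and $f'=f$ otherwise. This learner is admissible for every $z$. For a good pair, Markov's inequality bounds the probability of an abort by $2/36$.

If $\Delta$ is given by the first term of its maximum, then $\Delta^2nK/2\lesssim c_1^2N$. Otherwise $\Delta^2\sqrt{nL}/\sigma=h\Delta\sqrt{nL}\lesssim c_1N$. So Theorem 1 applies when $c_1$ is small enough, and
$$\mathbb E\big[f(A)\,\mathbb I[\text{good}]\big]\le\mathbb Ef'(A)+\frac{2K}{36}\le\frac{17K}{36}.$$
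Since $\Pr[\text{good}]\ge35/36$, some good pair has $\mathbb E[f(A)\mid A,z]\le17K/35<K/2$. By Lemma 5, the expected regret on its instance is at least
$$\frac{T\Delta}7\cdot\frac{3K}8>\frac{TK\Delta}{20},$$
a contradiction. ∎

## 4 Achieving the tradeoff with $O(N\log\log T)$ assortment switches

**Theorem 7.** *Let $2\le K\le N$ and $T\ge N^{16}$, and let $m\in[1,K]$ be a power of two. On every instance of Setting G or R, Algorithm 2 has*
$$\mathbb E\,\mathrm{Reg}_T\lesssim K\sqrt{NT\ln T/m}.$$
*On every run, $\Psi_T^{\rm asst}\lesssim N\log\log T$ and $\Psi_T^{\rm item}\lesssim N(m+\log\log T)$.*

Taking $m$ of order $\min\{K,B/N\}$ gives the upper bound stated in Section 1.

**Reduction to known denominators.** A *branch* consists of a ground set $U$ with $|U|\le2N$ and an integer $1\le k\le K$ with $k<|U|$. Its actions are the $k$-subsets of $U$. They yield revenues in $[0,1]$ with means
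$$R(S)=\frac{b_0+b(S)}{D(S)},\qquad D(S)=1+u(S),\qquad u\in[0,1]^U .$$
The set $U$ may contain dummy items, which are never displayed. A branch may also display one fixed extra item at all times. Put
$$\gamma=T^{-1/30}/2,\qquad\tau=\gamma/(14400K^2).$$

**Lemma 8.** *In $O(N\tau^{-3}\ln T)$ steps and with $O(N)$ item switches, one can construct at most two branches, one of which contains an optimal assortment, and a vector $\hat u\in[0,1]^U$ for each. With probability $1-O(1/T)$, each branch has $\|\hat u-u\|_\infty\le\tau$.*

The proof is in Appendix B.1. Now fix a branch. Let $\theta^\star$ be its optimal revenue, $\mathrm{gap}(S)=\theta^\star-R(S)$, and $\hat D(S)=1+\hat u(S)$. A *model* is a function $\hat R(S)=(\hat b_0+\hat b(S))/\hat D(S)$. It is *$\varepsilon$-accurate* if, for every action $S$,
$$|\hat R(S)-R(S)|\le\ell(S)/4,\qquad\text{where }\ell(S)=\varepsilon+\mathrm{gap}(S).$$
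Given a model and $\varepsilon$, define
$$\hat\theta=\max_S\hat R(S),\qquad\Lambda(S)=\hat D(S)\,\frac{\varepsilon+\hat\theta-\hat R(S)}{\varepsilon}.$$
We always have $\Lambda\ge\hat D\ge1$. If the model is $\varepsilon$-accurate, then $|\hat\theta-\theta^\star|\le\varepsilon/4$. Hence $\varepsilon+\hat\theta-\hat R(S)$ is within $\ell(S)/2$ of $\ell(S)$, and
$$|R(S)-\hat\theta|\le\ell(S),\qquad \tfrac12\hat D(S)\ell(S)\le\varepsilon\Lambda(S)\le\tfrac32\hat D(S)\ell(S). \tag{4}$$

**Tolerances and blocks.** The function $\Lambda$ is affine. It equals a constant plus $\psi(S)$, where $\psi_i=((\varepsilon+\hat\theta)\hat u_i-\hat b_i)/\varepsilon$. Let $S_0$ consist of $k$ items with the smallest $\psi_i$. Let $\Lambda_0=\Lambda(S_0)$, and let $\lambda$ be the $k$-th smallest $\psi_i$. We call $S_0$ and $U\setminus S_0$ the two *sides*. Define
$$\kappa_i=\frac{|\psi_i-\lambda|+\hat u_i}{\Lambda_0},\qquad\phi=\min_{1\le j\le\min\{k,|U|-k\}}\max\{1/j,\ \kappa^{\rm in}_{(j)},\ \kappa^{\rm out}_{(j)}\},$$
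where $\kappa^{\rm in}_{(j)}$ and $\kappa^{\rm out}_{(j)}$ are the $j$-th smallest values of $\kappa$ on the two sides.

Call item $i$ *cheap* if $\kappa_i\le\phi$. By definition $\phi\ge1/K$, and each side has at least $\max\{1,1/\phi\}$ cheap items. Fix cheap *reference items* $i_0\in S_0$ and $j_0\notin S_0$. The *tolerance* $\delta_i$ is the least number of the form $2^a$, $a\in\mathbb Z$, that is at least $\max\{\kappa_i,\phi\}$.

For each side and each tolerance $\delta$ that occurs on it, let $q=\min\{m,\max\{1,1/\delta\}\}$. Split the items of that side and tolerance into groups of size $q$. If the last group is too small, pad it with cheap items from the same side. Add to each group $q$ cheap items from the other side, including that side's reference item. Enough cheap items exist because $q\le\max\{1,1/\phi\}$.

Each resulting set $X$ is a *block* with parameters $(q,\delta)$. It has $2q$ items, half of which lie in $S_0$. An item's *own* block is the one to which it was assigned before any padding.

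**Lemma 9.** *The following hold for every model, accurate or not.*

*(a) The sum of $q$ over all blocks is at most $6N$. Each block has $\max\{1,\delta\}/(q\delta^2)\le K^2/m$.*

*(b) If an action $S$ has $S\oplus S_0$ inside a block with tolerance $\delta$, then $\Lambda(S)\le3\max\{1,\delta\}\Lambda_0$ and $\hat D(S)\le3\Lambda_0$.*

*(c) Every action $S$ has $1+\sum_{i\in S\oplus S_0}\delta_i\le30\Lambda(S)/\Lambda_0$.*

The proof is in Appendix B.2.

For a block $X$, index the columns of the Sylvester–Hadamard matrix of order $2q$ by $X$. Each nonconstant row $\chi$ has $q$ entries of each sign, so it defines two actions
$$S_\chi^\pm=(S_0\setminus X)\cup\{i\in X:\chi_i=\pm1\}.$$

> **Algorithm 1:** Refine$(\hat R,\varepsilon,\varepsilon',m)$
>
> 1. Set $\eta=\varepsilon'/1200$ and build the blocks.
> 2. Offer $S_0$, using $q=\delta=1$ for it. Then, block by block, offer all the actions $S^\pm_\chi$. Offer each action $S$ for
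> $$t(S)=\big\lceil\hat D(S)^2\ln T/(q\eta^2\delta^2\Lambda_0^2)\big\rceil$$
> consecutive steps. If $\bar R$ is the average revenue in these steps, record $Y(S)=\hat D(S)(\bar R-\hat\theta)$.
> 3. For $i,j$ in a block, use that block's records to compute
> $$d_{ij}=\frac1{2q}\sum_\chi(\chi_i-\chi_j)\big(Y(S_\chi^+)-Y(S_\chi^-)\big).$$
> 4. Using each item's own block, set $d_i=d_{ii_0}$ for $i\notin S_0$, and then $d_i=d_{ij_0}+d_{j_0}$ for $i\in S_0$.
> 5. Let $\hat F(S)=Y(S_0)+d(S)-d(S_0)$, using the first record for $S_0$. Return the model $\hat R'=\hat\theta+\hat F/\hat D$.

**Lemma 10.** *A call to Refine always makes $O(N)$ assortment switches and $O(Nm)$ item switches. Suppose that $\hat R$ is $\varepsilon$-accurate, $\gamma\varepsilon\le\varepsilon'\le\varepsilon\le4$, and $\|\hat u-u\|_\infty\le\tau$. Then the steps of the call satisfy*
$$\sum_t\ell(S_t)\lesssim N+\frac{\varepsilon NK^2\ln T}{m\,\varepsilon'^2},$$
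*and $\hat R'$ is $\varepsilon'$-accurate with probability $1-O(N/T^4)$.*

*Proof.* A block contributes fewer than $4q$ actions, each differing from $S_0$ in at most $2q\le2m$ items. Entering the call costs at most $2K$ item switches. Both switching bounds now follow from Lemma 9(a).

By (4), $\ell(S)\le2\varepsilon\Lambda(S)/\hat D(S)$. So Lemma 9(a,b) gives, for every offered action,
$$(t(S)-1)\,\ell(S)\le\frac{2\varepsilon\hat D(S)\Lambda(S)\ln T}{q\eta^2\delta^2\Lambda_0^2}\le\frac{18\,\varepsilon K^2\ln T}{m\eta^2}.$$
There are $O(N)$ offered actions and $\ell\le5$, which proves the bound on $\sum_t\ell(S_t)$.

For accuracy, put
$$F(S)=D(S)(R(S)-\hat\theta)=b_0-\hat\theta+g(S),\qquad g_i=b_i-\hat\theta u_i.$$
Then $F(S_\chi^+)-F(S_\chi^-)=\sum_{i\in X}\chi_ig_i$. By orthogonality, replacing $Y$ with $F$ in Step 3 gives exactly $g_i-g_j$. The omitted constant row would contribute zero.

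Two distinct columns disagree in exactly $q$ rows. So for $i\ne j$, the estimate $d_{ij}$ combines $2q$ independent records with coefficients $\pm1/q$. By Hoeffding's lemma, each centered record is subgaussian with variance proxy
$$\frac{\hat D(S)^2}{4t(S)}\le\frac{q(\eta\delta\Lambda_0)^2}{4\ln T}.$$
Hence $|d_{ij}-\mathbb Ed_{ij}|\le2\eta\delta\Lambda_0$, except with probability $2T^{-4}$.

Next we bound the bias. By (4), Lemma 9(b) and $\delta\ge1/K$,
$$|\mathbb EY(S)-F(S)|\le K\tau\,\ell(S)\le2K\tau\varepsilon\Lambda(S)\le6K^2\tau\varepsilon\,\delta\Lambda_0\le\eta\delta\Lambda_0/2 .$$
The last step uses $\varepsilon'\ge\gamma\varepsilon$. The coefficients of $d_{ij}$ have absolute sum $2$, so $|d_{ij}-(g_i-g_j)|\le3\eta\delta\Lambda_0$. The same argument gives $|Y(S_0)-F(S_0)|\le3\eta\Lambda_0$. Only $O(N)$ of these estimates are used, and we take a union bound over them.

Because $j_0$ is cheap, $\delta_{j_0}\le\delta_i$ for every $i$. Thus $|d_i-(g_i-g_{i_0})|\le6\eta\delta_i\Lambda_0$ for every $i$. The shift $g_{i_0}$ cancels in $d(S)-d(S_0)$, since $|S|=|S_0|$. Lemma 9(c) then gives $|\hat F(S)-F(S)|\le180\eta\Lambda(S)$ for every action. Finally, by (4),
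$$|\hat R'(S)-R(S)|\le\frac{|\hat F(S)-F(S)|}{\hat D(S)}+K\tau|R(S)-\hat\theta|\le\frac{271\eta}{\varepsilon}\ell(S)\le\frac{\varepsilon'+\mathrm{gap}(S)}4.\qquad∎$$

> **Algorithm 2:** Block Hadamard Refinement with parameter $m$
>
> 1. Construct the branches of Lemma 8, and give each the model $\hat R\equiv0$. Set $\varepsilon_*=K\sqrt{N\ln T/(mT)}$ and $x=4/\varepsilon_*$.
> 2. While $x>8$, run a phase:
>    * Let $x'=\max\{x^{2/3},\gamma x\}$. Let $m'$ be the least power of two that is at least $\max\{1,mx^{-1/6}\}$.
>    * In each remaining branch, replace $\hat R$ by Refine$(\hat R,x\varepsilon_*,x'\varepsilon_*,m')$.
>    * Discard a branch if its new $\hat\theta$ is more than $x'\varepsilon_*$ below that of the other branch. Set $x=x'$.
> 3. Offer a maximizer of $\hat R$ in a remaining branch for the rest of the horizon.
>
> The algorithm stops as soon as $T$ steps have elapsed.

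We now prove Theorem 7. Stopping at time $T$ can only lower the regret and the switching costs, so we analyze all phases as if they were completed.

**Upper bounding the switching costs.** Initially $x\le4\sqrt T$, so at most $15$ phases have $x'=\gamma x$. Every other phase multiplies $\ln x$ by $2/3$. Hence there are $O(\log\log T)$ phases.

Every phase at least halves $x$, so the sum of $x^{-1/6}$ over the phases is $O(1)$. The sum of $m'\le1+2mx^{-1/6}$ is therefore $O(m+\log\log T)$. Lemmas 8 and 10 give both switching bounds.

**Upper bounding the expected regret.** The initial model is $4$-accurate. By Lemmas 8 and 10 and induction, with probability $1-O(1/T)$ every model is $\varepsilon$-accurate for its current $\varepsilon=x\varepsilon_*$. The complementary event adds $O(1)$ to the expected regret.

On this event, each $\hat\theta$ is within $\varepsilon/4$ of its branch's optimum. So a branch containing an optimal assortment is never discarded. The optimum of any remaining branch is within $3\varepsilon/2$ of the overall optimum. A step that offers $S$ thus has regret at most $2\ell(S)$. By Lemma 10, the regret of a phase is at most a constant times
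$$N+T\varepsilon_*\cdot\frac m{m'}\cdot\frac x{x'^2}\le N+T\varepsilon_*x^{-1/6}.$$
The total over all phases is $O(N\log\log T+T\varepsilon_*)$.

The action in Step 3 has $\Lambda(S)=\hat D(S)$. By (4) it has $\ell(S)\le2\varepsilon\le16\varepsilon_*$, so Step 3 contributes $O(T\varepsilon_*)$. Step 1 lasts $O(NK^6T^{1/10}\ln T)=O(NK^6T^{1/8})$ steps. For $T\ge N^{16}$, this is $O(\sqrt{NKT})$, as is $N\log\log T$. Since $\sqrt{NKT}\le T\varepsilon_*$, the theorem follows. ∎

**Remark.** Theorems 4 and 7 also hold for top-$K$ linear bandits with $K\le N/4$, where the actions are the $K$-sets and the only feedback is a Bernoulli reward with affine mean. For the lower bound, use the mean $(1+z(S))/2$, which the coin of Appendix A.2 simulates directly. For the upper bound, use one branch with $u=\hat u=0$.

## 5 Conclusion

In the MNL bandit, item switches cost little more than assortment switches. We have shown that this depends both on the exact form of the model and on seeing which item is sold. Adding vanishing shadow attractions, or observing only revenue, opens the full factor $K$ allowed by (2), up to logarithms. For budgets between $N\log\log T$ and $NK$, the minimax regret falls as $B^{-1/2}$.

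Our upper and lower bounds differ by a factor of at most $O(\sqrt{\ln T\ln(N/K)})$. We have not optimized the requirement $T\ge N^{16}$, which comes from estimating the denominators. The tradeoff for shorter horizons remains to be determined.

## References

* A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
* S. Agrawal, V. Avadhanula, V. Goyal and A. Zeevi. MNL-bandit: a dynamic learning approach to assortment selection. *Operations Research*, 2019.
* J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
* N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. NIPS, 2013.
* X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.
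* C.-S. Cheng, R. J. Martin and B. Tang. Two-level factorial designs with extreme numbers of level changes. *Annals of Statistics*, 1998.
* O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
* K. Dong, Y. Li, Q. Zhang and Y. Zhou. Multinomial logit bandit with low switching cost. ICML, 2020. arXiv:2007.04876.
* Y. Dong and V. Y. F. Tan. Adversarial combinatorial bandits with switching costs. *IEEE Transactions on Information Theory*, 2024.
* S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
* G. Gallego, R. Ratliff and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research*, 63(1):212–232, 2015.
* Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15(1A):93–115, 2005.
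* I. Rejwan and Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. ALT, 2020.
* D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

# Appendix

## A Omitted proofs for Section 3

### A.1 Proof of Lemma 5

For a good pair,
$$z(A)-z(S)=\mu_0(K-|S|)+\Delta(K-|S\cap A|)+\xi(A)-\xi(S)\ge\Delta\big(\tfrac78K-|S\cap A|\big).$$
Regret is nonnegative and at least $R(A)-R(S)$. So it suffices to show that $R(A)-R(S)\ge(z(A)-z(S))/7$ whenever $z(A)\ge z(S)$. Let $s=|S|/K$, and note that $z([N])\le1/2$ by (3).

In Setting G, put $\theta=R(A)=1/(2-z(A))\in[1/2,2/3]$. Then
$$R(A)-R(S)=\frac{(1-\theta)(1-s)+\theta(z(A)-z(S))}{1+s-z(S)}\ge\frac{z(A)-z(S)}4.$$
In Setting R,
$$R(A)-R(S)=\frac{1-s+z(A)-z(S)}{(2+z(A))(1+s+z(S))}\ge\frac{z(A)-z(S)}{(5/2)^2}.\qquad∎$$

### A.2 Proof of Lemma 6

We use the following result.

**Theorem** (Nacu and Peres, 2005, Theorem 2 and Proposition 21). *Let $J\subset(0,1)$ be a closed interval, and let $\varphi:J\to(0,1)$ be real analytic. There is an algorithm that, from independent tosses of a coin with unknown heads probability $p\in J$, produces one toss with heads probability $\varphi(p)$. The number of tosses it uses has exponential tails, uniformly over $p\in J$.*

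Let $\Phi$ be the standard normal distribution function. A sample from $\mathcal N(y,1)$ is positive with probability $\Phi(y)$. Apply the theorem with $J=[1/2,\Phi(1/2)]$ and $\varphi(p)=(1-\Phi^{-1}(p))/2$. For every $y\in[0,1/2]$, an expected $O(1)$ samples from $\mathcal N(y,1)$ then yield a *$y$-coin*, whose heads probability is exactly $(1-y)/2$.

We turn these coins into choices by rejection sampling, as in the Bernoulli race of Dughmi et al. (2017). The empty set needs no queries, so let $s=|S|/K>0$.

*Setting G.* Repeat the following trial until it gives an output.

* With probability $1/2$, toss a $z(S)$-coin, and output no purchase on heads.
* Otherwise, output each $i\in S$ with probability $1/(2K)$, and nothing with the remaining probability.

A trial outputs no purchase with probability $(1-z(S))/4\ge1/8$, and each $i\in S$ with probability $1/(4K)$. These are proportional to the probabilities in (1). The expected number of queries is $O(1)$.

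*Setting R.* Let $y=z(S)/s$, which lies in $[0,1/2]$ by (3). To obtain a sample from $\mathcal N(y,1)$, average $\lceil1/s^2\rceil$ answers, divide by $s$, and add independent Gaussian noise to raise the variance to $1$. Repeat a trial with the following disjoint cases until it gives an output.

* With probability $1/4$, output revenue $0$.
* With probability $s/2$, toss a $y$-coin, and output revenue $1$ on tails.

A trial outputs revenue $1$ with probability $s(1+y)/4=v(S)/4$. So the final output is $1$ with probability $v(S)/(1+v(S))$, as required.

The expected number of queries is $O(1/s)$. This is $O(1)$ for $s\ge1/4$ and $O(K)$ in general. If $s<1/4$, then $v(S)<3/8$, so $R(A)-R(S)\ge\frac12-\frac3{11}>\frac15$. ∎

## B Omitted proofs for Section 4

### B.1 Proof of Lemma 8

Let $\zeta$ be a sufficiently small constant multiple of $\tau$, and let $n_0=\lceil C\zeta^{-3}\ln T\rceil$ with $C$ sufficiently large. We offer at most $2N$ sets of size at most two, each for $n_0$ steps. This meets the stated bounds on steps and switches.

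By Bernstein's inequality and a union bound, with probability $1-O(1/T)$ every empirical purchase frequency $\hat p$ is close to its mean $p$:
$$|\hat p-p|\le\zeta\max\{p,\zeta\}. \tag{5}$$
We assume (5) below. All estimates of $u$ are clipped to $[0,1]$, and undefined estimates are set to $0$. Dummy items have $b_i=u_i=\hat u_i=0$.

*Setting R.* Removing an item with $r_i=0$ never lowers the revenue, so treat such items as dummies. Add $K$ further dummies, and use a single branch with $k=K$, $b_0=0$, and $b_i=r_iv_i$, $u_i=v_i$ for real items. Offer each real item alone. The revenue shows whether it was bought, an event of probability $p=v_i/(1+v_i)\le1/2$. The estimate $\hat u_i=\hat p/(1-\hat p)$ has error $O(\zeta)\le\tau$.

*Setting G.* Write $a_i=v_i-w_i\in[0,v_i]$. Offer each item alone to estimate $\pi_i=v_i/(1+a_i)\ge v_i/2$. Rename the items so that $\hat\pi_1$ is the largest estimate. Then offer $\{1,j\}$ for every $j\ne1$.

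Let $U$ consist of $[N]\setminus\{1\}$ and $K$ dummies. The following two branches cover all assortments.

* The branch without item $1$ has $k=K$, $b_0=0$, $b_j=r_jv_j$ and $u_j=a_j$.
* The branch that always displays item $1$ has $k=K-1$, $b_0=r_1v_1/(1+a_1)$, $b_j=r_jv_j/(1+a_1)$ and $u_j=a_j/(1+a_1)$.

If $\hat\pi_j<2\zeta$, then (5) gives $\pi_j\le4\zeta$, so $a_j\le8\zeta$. In this case set $\hat u_j=0$ in both branches.

Otherwise $\hat\pi_1\ge\hat\pi_j\ge2\zeta$, and (5) gives $\pi_1,\pi_j\ge\zeta$. Consider the ratios
$$\alpha=\frac{p_1(\{1,j\})}{\pi_1}=\frac{1+a_1}{1+a_1+a_j},\qquad\beta=\frac{p_j(\{1,j\})}{\pi_j}=\frac{1+a_j}{1+a_1+a_j}.$$
Both lie in $[1/2,1]$, so all four probabilities in them are at least $\zeta/2$. By (5), each probability is estimated with relative error at most $2\zeta$. Hence $\alpha$ and $\beta$ are estimated within $O(\zeta)$. Finally,
$$a_j=\frac{1-\alpha}{\alpha+\beta-1},\qquad\frac{a_j}{1+a_1}=\frac{1-\alpha}\alpha,$$
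and both denominators on the right are at least $1/3$. Substituting the estimates of $\alpha$ and $\beta$ gives $u_j$ in each branch with error $O(\zeta)\le\tau$. ∎
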